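\documentclass[preprint,12pt,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\br}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}
\begin{frontmatter}

\title{The exact tolerance of the Riemannian gradient method to gradients evaluated at nearby points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inexact first-order oracle on a Riemannian manifold is obtained by evaluating the gradient within distance $\Delta_k$ of the iterate and transporting it back. We determine which radii the gradient method tolerates near a manifold $S$ of minimizers from which the objective grows like the $r$-th power of the distance. Let $m$ be the order of the first covariant derivative of the gradient that is not normal to $S$. For finite $m$ and radii decreasing to zero, all points of $S$ are stable, whatever the evaluation points, if and only if $\sum_k\Delta_k^m<\infty$. The iterates then converge, with explicit rates. We show that (i) $m\ge r$; (ii) $m\in\{r,r+1\}$ for nonisolated minimizers in positive or negative curvature; and (iii) for analytic data, $m=\infty$ exactly when the problem splits locally as a Riemannian product. For the eigenspace problem on the Grassmannian without a spectral gap, all runs converge if and only if $\sum_k\Delta_k^3<\infty$.
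\end{abstract}

\end{frontmatter}

\section{Introduction}

The Riemannian proximal gradient method \cite{HW} addresses the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x)+h(x),
\end{equation}
where $\M$ is a Riemannian manifold, $f$ is smooth and $h$ may be nonsmooth. In \cite{HXQYZ}, Huang et al.\ introduced an inexact first-order oracle for this problem and analyzed the resulting method, RPG-IO. Their Example~2 is an oracle that computes the exact gradient at a nearby point and carries it to the iterate by parallel transport. With this oracle, $h=0$ and the exponential retraction, RPG-IO reads
\begin{equation}\label{eq:method}
\begin{cases}
g_k=\mathrm P_{\hat x_k\to x_k}\grad f(\hat x_k), & \dist(x_k,\hat x_k)\le\Delta_k,\\
x_{k+1}=\Exp_{x_k}(-t_kg_k).
\end{cases}
\end{equation}
When the minimizers are not isolated, the errors can move the iterates along the set of minimizers. We ask the following question. \emph{For a given manifold and a given objective, which radii $\Delta_k$ are harmless for every choice of the points $\hat x_k$, and what part does curvature play?}

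The convergence theorems known to us use only the bound $\|g_k-\grad f(x_k)\|=\cO(\Delta_k)$. For $\Delta_k\asymp k^{-\beta}$ and Kurdyka--{\L}ojasiewicz (KL) exponent $\theta$, the theorem of \cite{HXQYZ} on convergence of the iterates requires $\beta>\frac12(1+1/\theta)$; see \cite{Zhou} for related Riemannian results. In \cite{Khanh}, Khanh et al.\ studied the Euclidean form of \eqref{eq:method}, which contains sharpness-aware minimization (SAM), under hypotheses that include $\sum_kt_k\Delta_k<\infty$. In \cite{Qiu}, Qiu et al.\ developed a Euclidean KL framework that gives convergence for $\beta>1$ when the step size is constant. The error in the \emph{function values} is known to be quadratic in the radius \cite{DGN,Adly}, but this alone does not locate the iterates.

Slow motion along a manifold of minimizers has also been studied for particular perturbations. Katzenberger \cite{Katz} and Li et al.\ \cite{LWA} treated random noise. Bartlett et al.\ \cite{BLB} and Wen et al.\ \cite{WML} found that Euclidean SAM has a second-order drift towards flatter minimizers. From this literature we take the idea of following the projection of the iterates onto the minimizers. The idea of producing a net displacement from closed loops in the other variables comes from nonholonomic control \cite{MS}.

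In this paper, we answer the question for manifolds $S$ of stationary points near which $\|\grad f\|\asymp\dist(\cdot,S)^{r-1}$. This hypothesis implies the KL property with $\theta=1-1/r$, and is more restrictive than that property in general. The case $r=2$ is the Morse--Bott case, which covers all smooth local minima with KL exponent $1/2$ \cite{RB}. We define the \emph{drift order} $m$ as the least $j$ for which $\nabla^j\grad f$ has a component tangent to $S$, and prove the following.
\begin{itemize}
\item If $\sum_k\Delta_k^m<\infty$, the iterates converge, and minimizers are stable. Since $m\ge r\ge2$, the radii need not be summable. For power laws the condition is $\beta>1/m$, and we obtain explicit rates.
\item The condition is necessary for stability on each individual problem, and not only in the worst case over a class. The distance through which the oracle can move the iterates along a manifold of minimizers is governed from above and below by $\sum_k\Delta_k^m$.
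\item Curvature restricts the drift order. In positive or negative curvature, and on irreducible symmetric spaces, it equals $r$ or $r+1$ when $\dim S>0$. For analytic data, all vanishing radii are tolerated exactly when the problem splits locally as a Riemannian product.
\item For the eigenspace problem without a spectral gap, the exact condition for convergence of all runs is $\sum_k\Delta_k^3<\infty$. This is $\beta>1/3$, compared with $\beta>3/2$ in \cite{HXQYZ}.
\end{itemize}
An example in Section 5 shows that the gain over summable radii can be lost entirely when $h\ne0$.

Section 2 fixes the setting, and Section 3 introduces the drift order. Sections 4 and 5 prove sufficiency and necessity, respectively. Section 6 relates the drift order to curvature, and Section 7 concludes.

\section{Notation and preliminaries on critical manifolds}

We refer to \cite{Absil,Lee} for the geometric background. Throughout, $\M$ is a complete finite-dimensional $C^\infty$ Riemannian manifold, $f\in C^\infty(\M)$ and $V:=\grad f$. We write $\nabla$ for the Levi-Civita connection, $\mathcal R$ for the curvature tensor, and $\mathrm P_{y\to x}$ for parallel transport along a minimizing geodesic. The positive constants $c,C$ may change from line to line. The following assumption is always in force.

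\begin{assump}\label{as}
There is $L>0$ such that
$f(\Exp_x\eta)\le f(x)+\langle V(x),\eta\rangle+\frac L2\|\eta\|^2$ for all $x$ and $\eta$. The step sizes $t_k$ form a fixed sequence in $[t_{\min},t_{\max}]\subset(0,2/L)$. The radii $\Delta_k$ form a fixed positive nonincreasing sequence with limit $0$.
\end{assump}

Local examples are understood to be cut off so that this assumption holds. A \emph{run} is a sequence $\{x_k\}_{k\ge k_0}$ that satisfies \eqref{eq:method} for some points $\hat x_k$.

\begin{de}
A point $p$ is \emph{stable} if, for every neighborhood $U$ of $p$, there are a neighborhood $U'$ of $p$ and an index $k_1$ such that every run with $k_0\ge k_1$ and $x_{k_0}\in U'$ stays in $U$.
\end{de}

The next notion is close to the generalized Morse--Bott condition of Feehan \cite{Feehan}.

\begin{de}\label{de:crit}
Let $r\ge2$ be an integer, let $S\subset\M$ be a connected embedded submanifold of positive codimension, and put $d(x):=\dist(x,S)$. We call $S$ a \emph{critical manifold of order $r$} if each of its points has a neighborhood on which
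\[
c\,d(x)^{r-1}\le\|V(x)\|\le C\,d(x)^{r-1}.
\]
We call $S$ \emph{minimizing} if its points are local minimizers of $f$.
\end{de}

Let $S$ be such a manifold, of dimension $l$ and codimension $n$. Denote by $f_S$ the value of $f$ on $S$ and by $\pi$ the nearest-point projection onto $S$. We use Fermi coordinates $(s,y)\in\br^l\times\br^n$ \cite[Chapter 5]{Lee}. Here $s$ is the coordinate of $\pi(x)$ in a chart of $S$, and $y$ represents $\Exp_{\pi(x)}^{-1}x$ in an orthonormal frame of the normal bundle. Thus $d(x)=|y|$.

The two components of a tangent vector $\xi$ are denoted by $\xi^s$ and $\xi^y$. We regard $\br^l$ and $\br^n$ as subspaces of $\br^{l+n}$. The Christoffel symbols form a symmetric bilinear map $\Gamma_{(s,y)}(\cdot,\cdot)$. Since the lines $u\mapsto(s,uy)$ are geodesics,
\begin{equation}\label{eq:radial}
\Gamma_{(s,y)}(y,y)=0.
\end{equation}

Along $S$ the metric is block diagonal, and its $y$-block is the identity. Moreover $f-f_S=\cO(|y|^r)$. Taylor's formula therefore gives, locally uniformly in $s$,
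\begin{equation}\label{eq:taylor}
\begin{gathered}
f=f_S+\Phi_s(y)+\cO(|y|^{r+1}),\\
V^y=\Phi_s'(y)+\cO(|y|^r),\qquad V^s=\cO(|y|^r).
\end{gathered}
\end{equation}
Here $\Phi_s$ is a homogeneous polynomial of degree $r$, and $\Phi_s'$ is its Euclidean gradient. By Definition \ref{de:crit}, $\Phi_s'(y)\ne0$ for $y\ne0$. We shall use two consequences.
\begin{itemize}
\item The image of $\Phi_s'$ spans $\br^n$. Indeed, if $w$ is orthogonal to it, then $\Phi_s$ is invariant under translation by $w$, so $\Phi_s'(w)=\Phi_s'(0)=0$.
\item If $S$ is minimizing, then $\Phi_s\ge0$, and hence $\Phi_s(y)>0$ for $y\ne0$. In this case $f-f_S\asymp d^r$ locally. Also $\Phi_s'$ is onto, as one sees by minimizing $\Phi_s-\langle w,\cdot\rangle$.
\end{itemize}

\section{The drift order of a critical manifold}

For $p\in S$, we say that $\nabla^jV(p)$ is \emph{normal} if $\nabla^jV(p)(v_1,\dots,v_j)$ is orthogonal to $T_pS$ for all $v_1,\dots,v_j\in T_p\M$.

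\begin{de}
The \emph{drift order} $m=m(S)$ is the least $j\ge1$ such that $\nabla^jV(p)$ is not normal for some $p\in S$. If there is no such $j$, then $m=\infty$. For finite $m$, we denote by $S^\circ$ the nonempty open subset of $S$ on which $\nabla^mV$ is not normal.
\end{de}

To use this definition, we translate it into Fermi coordinates. For an integer $j\ge r$, put $\nu:=j-r$ and consider the condition
\begin{equation}\tag{$\mathrm N_j$}
V^s=\cO(|y|^j),\qquad \Gamma^s_{(s,y)}(v,w)=\cO(|y|^{\nu})\quad(v\in\br^{l+n},\ w\in\br^n).
\end{equation}
It says that the gradient is nearly tangent to the fibers of $\pi$, and that the tangent spaces of the fibers are nearly parallel. By \eqref{eq:taylor}, $(\mathrm N_r)$ always holds. Under $(\mathrm N_j)$ we write
\[
V^s=E_s(y)+\cO(|y|^{j+1}),\qquad
\Gamma^s_{(s,y)}(v,w)=A_{s,y}(v,w)+\cO(|y|^{\nu+1}),
\]
where $E$ and $A$ are homogeneous polynomials in $y$ of degrees $j$ and $\nu$. We omit the subscript $s$ when the base point is fixed. By \eqref{eq:radial},
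\begin{equation}\label{eq:A}
A_y\ \text{is symmetric on}\ \br^n\times\br^n,\qquad A_y(y,y)=0.
\end{equation}

In the next two lemmas, $\eps\downarrow0$. The error terms are uniform for $s$ in a compact set and for bounded values of the other data.

\begin{lem}\label{lem:transport}
Assume $(\mathrm N_j)$ and let $p=(s,0)$. Let $z:[0,1]\to\br^{l+n}$ be affine, and let $\gamma=p+\eps z+\cO(\eps^2)$ in $C^1[0,1]$. Suppose that $\xi$ is parallel along $\gamma$, with $\xi^y(0)=\eps^{r-1}W+\cO(\eps^r)$ and $\xi^s(0)=\cO(\eps^j)$. Then $\xi^y(u)=\eps^{r-1}W+\cO(\eps^r)$ and
\[
\xi^s(u)=\xi^s(0)-\eps^j\int_0^uA_{z^y(v)}(z',W)\,dv+\cO(\eps^{j+1}).
\]
\end{lem}
\begin{proof}
We have $\xi'=-\Gamma(\gamma',\xi)$ and $\gamma'=\cO(\eps)$. Hence $\xi'=\cO(\eps^r)$, which gives the first assertion. Next,
\begin{align*}
(\xi^s)'&=-\Gamma^s(\gamma',\xi^y)-\Gamma^s(\gamma',\xi^s)\\
&=-\eps^jA_{z^y}(z',W)+\cO(\eps^{j+1})+\cO(\eps|\xi^s|).
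\end{align*}
Gronwall's inequality gives $\xi^s=\cO(\eps^j)$, and integration completes the proof.
\end{proof}

The lemma applies to the short geodesic from $p+\eps z(0)$ to $p+\eps z(1)$. It leads to an expansion of one step of the method.

\begin{lem}\label{lem:step}
Assume $(\mathrm N_j)$. Let $x=(s,\eps Y)$, $\hat x=(s+\eps\sigma,\eps Z)$ and $0<t\le t_{\max}$. Put $\tau:=t\eps^{r-2}$ and $W:=\Phi'(Z)$. Then the next iterate $(s_+,y_+)$ of \eqref{eq:method} satisfies
\[
y_+=\eps(Y-\tau W)+\cO(\eps^r),\qquad
s_+=s-t\eps^jQ_\tau(Y,Z,\sigma)+\cO(\eps^{j+1}),
\]
where
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_\tau(Y,Z,\sigma):={}&E(Z)+\int_0^1A_{Y+u(Z-Y)}(\sigma+Z-Y,W)\,du\\
&+\tau\int_0^1(1-u)A_{Y-u\tau W}(W,W)\,du.
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:transport} to $V(\hat x)$ along the geodesic from $\hat x$ to $x$. The resulting vector $g$ has $g^y=\eps^{r-1}W+\cO(\eps^r)$, and $\eps^{-j}g^s$ equals the first line of \eqref{eq:Q} up to $\cO(\eps)$.

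The geodesic $\gamma(u)=\Exp_x(-utg)$ has velocity
\[
\gamma'=-tg+\cO(\eps^{2r-2})=-\eps\tau W+\cO(\eps^r),
\]
which gives $y_+$. Also $\gamma'=-t\xi$, where $\xi$ is parallel and $\xi(0)=g$. Thus $s_+-s=-t\int_0^1\xi^s(u)\,du$. Lemma \ref{lem:transport} with $z(u)=Y-u\tau W$ now gives $s_+$.
\end{proof}

The following property identifies the largest $j$ for which this expansion is available.

\begin{prop}\label{prop:normal}
We have $m\ge r$, and $(\mathrm N_j)$ holds in every Fermi chart if and only if $j\le m$. If $j=m<\infty$, then $(E,A)\ne0$ exactly at the points of $S^\circ$.
\end{prop}
\begin{proof}
Assume $(\mathrm N_j)$. We prove two claims:
\begin{description}
\item[(a)] $\nabla^iV$ is normal along $S$ for $i<j$;
\item[(b)] for $p\in S$, the tensor $\nabla^jV(p)$ is normal if and only if $(E,A)=0$ at $p$.
\end{description}
The proposition then follows by induction from $(\mathrm N_r)$, because $(\mathrm N_{j+1})$ means that $(E,A)=0$ at every point.

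For a vector-valued tensor $T$, the component $(\nabla T)^s$ is the sum of $\partial T^s$, $\Gamma^s(\cdot,T^y)$ and terms linear in $T^s$. We have $\nabla^iV=\cO(|y|^{\max\{r-1-i,0\}})$. Induction on $i$ therefore gives $(\nabla^iV)^s=\cO(|y|^{j-i})$ for $i\le j$, which proves (a).

Suppose that $(E,A)=0$ at $p$, and center the coordinates $z=(s,y)$ at $p$. Then $V^s=\cO(|z|^{j+1})$ and $\Gamma^s(\cdot,w)=\cO(|z|^{\nu+1})$ for $w\in\br^n$. The same induction gives $(\nabla^jV)^s=\cO(|z|)$, so $\nabla^jV(p)$ is normal.

Conversely, suppose that $\nabla^jV(p)$ is normal. Let $\zeta$ be parallel along a piecewise smooth unit-speed curve of length $\cO(\eps)$ starting at $p$, with $\zeta(0)\in T_pS$. The tensors $T_i:=\langle\nabla^iV,\zeta\rangle$ vanish initially for $i\le j$. The covariant derivative of $T_i$ along the curve has norm at most $\|T_{i+1}\|$. Integrating $j+1$ times gives $T_0=\cO(\eps^{j+1})$.

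Now take a polygonal path $\Pi$ in $\br^{l+n}$ from $0$ to $(\sigma,Z)$. Scale its vertices by $\eps$, join them by geodesics, and transport $V$ from the endpoint back to $p$. We have just shown that the $s$-component of the result is $\cO(\eps^{j+1})$. By Lemma \ref{lem:transport},
\begin{equation}\label{eq:polygon}
E(Z)+\int_\Pi A_y(dz,\Phi'(Z))=0.
\end{equation}
The integral is thus independent of the path. Since the vectors $\Phi'(Z)$ span $\br^n$, the one-form $A_y(dz,w)$ is closed for every $w\in\br^n$.

The coefficients of this form do not depend on $s$. Closedness therefore shows that $A_y(\sigma,w)$ does not depend on $y$ for $\sigma\in\br^l$. Comparing the endpoints $(\sigma,Z)$ and $(0,Z)$ in \eqref{eq:polygon} gives $A_Z(\sigma,\Phi'(Z))=0$. Hence $A_y(\sigma,\cdot)=0$.

For $u,v,w\in\br^n$, closedness and \eqref{eq:A} show that $\partial_uA_y(v,w)$ is symmetric in all three arguments. Thus $A_y$ is the second derivative of a homogeneous polynomial map $\phi$ of degree $\nu+2$. By \eqref{eq:A}, $(\nu+2)(\nu+1)\phi(y)=A_y(y,y)=0$. So $A=0$, and \eqref{eq:polygon} gives $E=0$.
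\end{proof}

\noindent\textbf{Example 1.} (The metric alone can produce any drift order) On the cylinder $(\br/\mathbb Z)\times\br$, near $S=\{y=0\}$, take $f=y^r$ with $r$ even, and the metric $(1+y^i)^2ds^2+dy^2$ with $i\ge1$. Then $V^s=0$, $\Gamma^s_{yy}=0$ and $\Gamma^s_{sy}=iy^{i-1}/(1+y^i)$. Hence $m=r+i-1$ and $S^\circ=S$.

\section{Convergence analysis under the summability condition}

Expanding $g_k=V(x_k)+(g_k-V(x_k))$ in Assumption \ref{as} and using Young's inequality, we obtain
\begin{equation}\label{eq:descent}
f(x_{k+1})\le f(x_k)-c\|V(x_k)\|^2+C\|g_k-V(x_k)\|^2.
\end{equation}
The last term need not be summable under our hypotheses. We therefore estimate the normal and tangential motions separately. Write $d_k:=d(x_k)$.

\subsection{Local stability and convergence}

\begin{lem}\label{lem:envelope}
Let $\Lambda\subset S$ be compact, and let $j$ be an integer with $r\le j\le m$. There are a neighborhood $U$ of $\Lambda$, an index $k_1$ and constants $\kappa\in(0,1/r]$ and $M,C\ge1$ with the following properties. For a run with $k_0\ge k_1$ and $x_{k_0}\in U$, define
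\[
\rho_{k_0}:=M(d_{k_0}+\Delta_{k_0}),\qquad
\rho_{k+1}:=\max\{\rho_k-\kappa\rho_k^{r-1},\,M\Delta_k\}.
\]
\begin{description}
\item[(1)] We have $\Delta_k\le\rho_k\downarrow0$ and $\sum_{i\ge k}\rho_i^j\le C\big(\rho_k+\sum_{i\ge k}\Delta_i^j\big)$.
\item[(2)] If $x_k\in U$, then $\dist(\pi(x_k),\pi(x_{k+1}))\le C(d_k+\Delta_k)^j$.
\item[(3)] If $S$ is minimizing and $x_{k_0},\dots,x_{k-1}\in U$, then $d_k\le C\rho_k$.
\item[(4)] If the whole run lies in $U$ and $d_k\to0$, then $d_k\le C\rho_k$ for all $k$, whether or not $S$ is minimizing.
\end{description}
\end{lem}
\begin{proof}
Near $\Lambda$ we have $\|\nabla V\|\le Cd^{r-2}$. So, for $x_k$ near $\Lambda$ and large $k$,
\[
\|g_k-V(x_k)\|\le C\Delta_k(d_k+\Delta_k)^{r-2},\qquad
\|g_k\|\le C(d_k+\Delta_k)^{r-1}.
\]
Put $e_k:=f(x_k)-f_S$. By \eqref{eq:descent}, there is $K\ge1$ such that $d_k\ge K\Delta_k$ implies
\begin{equation}\label{eq:far}
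e_{k+1}\le e_k-c\,d_k^{2r-2},\qquad \dist(x_k,x_{k+1})\le Cd_k^{r-1}.
\end{equation}
If instead $d_k<K\Delta_k$, then $d_{k+1}\le C\Delta_k$. Choose $M$ so that $|e_k|\le(Md_k)^r$ in both cases, and $|e_k|,|e_{k+1}|\le(M\Delta_k)^r$ in the second case. Let $r\kappa:=\min\{1,cM^{2-2r}\}$, with $c$ from \eqref{eq:far}. Finally, choose $U$ and $k_1$ so that these estimates apply and $M(d+\Delta_{k_1})\le1$ on $U$.

(1) By induction, $M\Delta_k\le\rho_k\le1$ and $\rho_{k+1}\le\rho_k$. Passing to the limit in the recursion gives $\rho_k\to0$. For each $i$,
\begin{equation}\label{eq:alternative}
\kappa\rho_i^{r-1}=\rho_i-\rho_{i+1}\qquad\text{or}\qquad\rho_i\le2M\Delta_i.
\end{equation}
Hence $\rho_i^j\le\kappa^{-1}(\rho_i-\rho_{i+1})+(2M\Delta_i)^j$, and we sum over $i\ge k$.

(2) Cover $\Lambda$ by finitely many Fermi charts. Apply Proposition \ref{prop:normal} and Lemma \ref{lem:step} with $\eps=d_k+\Delta_k$.

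(3) Put $b_k:=\max\{e_k,0\}^{1/r}$. If $x_k\in U$ and $d_k\ge K\Delta_k$, then \eqref{eq:far} and Bernoulli's inequality give
\[
e_{k+1}\le b_k^r-r\kappa b_k^{2r-2}\le(b_k-\kappa b_k^{r-1})^r.
\]
Thus $b_{k+1}\le\max\{b_k-\kappa b_k^{r-1},M\Delta_k\}$ whenever $x_k\in U$. The function $u-\kappa u^{r-1}$ increases on $[0,1]$, so $b_k\le\rho_k$ by induction. If $S$ is minimizing, then $d_k\le Cb_k$.

(4) The preceding argument still gives $e_k\le\rho_k^r$. Suppose that $e_k<-(M\Delta_k)^r$ for some $k$. Then $d_k\ge K\Delta_k$, so $e_{k+1}\le e_k<-(M\Delta_{k+1})^r$. Repeating this contradicts $e_k\to0$. Hence $|e_k|\le\rho_k^r$ for all $k$.

If $d_k<2K\Delta_k$, the assertion is clear. Otherwise let $k'>k$ be the first index with $d_{k'}<d_k/2$. Then \eqref{eq:far} applies at each index $i$ with $k\le i<k'$, and
\[
2\rho_k^r\ge e_k-e_{k'}\ge c\,d_k^{r-1}\sum_{i=k}^{k'-1}\dist(x_i,x_{i+1})\ge\frac c2\,d_k^r.\qedhere
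\]
\end{proof}

\begin{thm}\label{thm:local}
Let $S$ be minimizing, and suppose that $\sum_k\Delta_k^j<\infty$ for some integer $j\le m(S)$. Then every $p\in S$ is stable. Every run that starts sufficiently late and sufficiently close to $p$ converges to a point of $S$.
\end{thm}
\begin{proof}
We may assume $j\ge r$. Apply Lemma \ref{lem:envelope} with $\Lambda=\{p\}$. If $k_0\le k\le k'$ and $x_{k_0},\dots,x_{k'-1}\in U$, then
\begin{equation}\label{eq:cauchy}
\begin{aligned}
\dist(x_k,x_{k'})&\le d_k+d_{k'}+\sum_{i=k}^{k'-1}\dist(\pi(x_i),\pi(x_{i+1}))\\
&\le C\Big(\rho_k+\sum_{i\ge k}\Delta_i^j\Big).
\end{aligned}
\end{equation}
For $k=k_0$, the right-hand side tends to zero as $k_0\to\infty$ and $x_{k_0}\to p$. Induction on $k'$ then keeps the run in any prescribed neighborhood of $p$. By \eqref{eq:cauchy}, the run is a Cauchy sequence. Its limit lies in $S$, since $d_k\to0$ and $S$ is locally closed.
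\end{proof}

\subsection{Global convergence and convergence rate}

The next theorem allows saddle points as well as minimizers.

\begin{thm}\label{thm:global}
Suppose that each connected component of $\{V=0\}$ is a critical manifold of some order, with drift order at least $j$. If $\sum_k\Delta_k^j<\infty$, then every run contained in a compact set converges to a stationary point.
\end{thm}
\begin{proof}
Let the compact set $\Omega$ contain the run. Then $\|g_k-V(x_k)\|\le C\Delta_k\to0$. By Definition \ref{de:crit}, each component is open in $\{V=0\}$. Hence $f$ has only finitely many critical values on $\Omega$.

Let $a$ be any other real number. For some $\eta>0$, the norm of $V$ is bounded away from zero on $\Omega\cap\{a-\eta\le f\le a\}$. By \eqref{eq:descent}, for all large $k$, the inequality $f(x_k)\le a$ implies $f(x_{k+1})\le a$. So $a$ cannot lie strictly between $\liminf f(x_k)$ and $\limsup f(x_k)$. It follows that $f(x_k)$ converges.

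Now \eqref{eq:descent} gives $V(x_k)\to0$, and hence $\dist(x_k,x_{k+1})\to0$. The set $\Lambda$ of accumulation points is therefore compact, connected and contained in one component $S$. Replace $j$ by the order of $S$ if the latter is larger. Parts (1), (2) and (4) of Lemma \ref{lem:envelope} apply to a tail of the run and give \eqref{eq:cauchy}.
\end{proof}

\begin{coro}\label{cor:rate}
In Theorem \ref{thm:local} or \ref{thm:global}, let $\bar x\in S$ be the limit of the run. Let $j$ be an integer with $r\le j\le m(S)$, and suppose that $\Delta_k=\cO(k^{-\beta})$ with $\beta>1/j$. Then
\[
\dist(x_k,\bar x)=
\begin{cases}
\cO\big(k^{-\min\{\beta,\ j\beta-1\}}\big)&\text{if }r=2,\\
\cO\big(k^{-\min\{\beta,\ j\beta-1,\ 1/(r-2)\}}\big)&\text{if }r>2.
\end{cases}
\]
\end{coro}
\begin{proof}
If the second alternative of \eqref{eq:alternative} holds for some $i\in[k/2,k]$, then $\rho_k=\cO(k^{-\beta})$. Otherwise the first holds throughout this range. For $r=2$, $\rho_k$ is then exponentially small. For $r>2$, convexity gives $\rho_{i+1}^{2-r}\ge\rho_i^{2-r}+(r-2)\kappa$, so $\rho_k=\cO(k^{-1/(r-2)})$. Let $k'\to\infty$ in \eqref{eq:cauchy}.
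\end{proof}

For $r=2$, the corresponding rate in \cite{HXQYZ} is $\cO(k^{-(\beta-3/2)})$. The exponent $1/(r-2)=(1-\theta)/(2\theta-1)$ is the classical one for exact gradients.

\medskip
\noindent\textbf{Remark:} Let $R$ be a retraction with $\dist(R_x\eta,\Exp_x\eta)=\cO(\|\eta\|^\mu)$, and replace $\Exp$ by $R$ in \eqref{eq:method} and Assumption \ref{as}. This adds $\cO((d_k+\Delta_k)^{\mu(r-1)})$ to Lemma \ref{lem:envelope}(2) and changes nothing else in this section. The results therefore persist for $j\le\min\{m,\mu(r-1)\}$. This covers $j=r$ for every retraction, and $j=r+1\le m$ for every second-order retraction.

\section{Necessity of the summability condition}

In this section $S$ is minimizing, $m<\infty$ and $p\in S^\circ$. We center the Fermi coordinates at $p$ and take $j=m$, so that $\nu=m-r$. The polynomials $\Phi,E,A,Q_\tau$ are those at $p$. By Proposition \ref{prop:normal}, $(E,A)\ne0$.

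A nonzero displacement in one step is not enough, because it might be undone when the iterates return to $S$. We show that such a cancellation cannot occur on all closed loops.

\subsection{Closed loops with nonzero drift}

For bounded $Y,\sigma,\tau$ and $Z\to0$, formula \eqref{eq:Q} gives
\begin{equation}\label{eq:lowest}
Q_\tau(Y,Z,\sigma)=\frac1{\nu+1}A_Y(\sigma-Y,\Phi'(Z))+\cO(|Z|^r).
\end{equation}

\begin{lem}\label{lem:nonzero}
For every $\tau\ge0$, the polynomial $Q_\tau$ is not identically zero.
\end{lem}
\begin{proof}
Suppose that $Q_\tau\equiv0$. It suffices to prove $A=0$, since \eqref{eq:Q} then gives $E=0$, a contradiction. The first term in \eqref{eq:lowest} has degree $r-1$ in $Z$, so it vanishes. As $\Phi'$ is onto,
\begin{equation}\label{eq:gauge}
A_Y(\sigma,w)=0,\qquad A_Y(Y,w)=0\qquad(\sigma\in\br^l,\ Y,w\in\br^n).
\end{equation}
If $\nu=0$, then $A_Y$ does not depend on $Y$, and $A=0$ follows.

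Let $\nu\ge1$, so that $E$ has degree greater than $r$. Differentiating \eqref{eq:gauge} in $Y$ gives $(\partial_ZA)_Y(Y,w)=-A_Y(Z,w)$, where $\partial_Z$ is the derivative in the direction $Z$. With $W=\Phi'(Z)$, the terms of degree $r$ in $Z$ in the first integral of \eqref{eq:Q} are therefore
\[
A_Y(Z,W)\int_0^1\big[(1-u)^\nu+u(1-u)^{\nu-1}\big]\,du=\frac1\nu A_Y(Z,W).
\]
The last term of \eqref{eq:Q} contributes $\frac\tau2A_Y(W,W)$ if $r=2$, and nothing of this degree if $r>2$.

Fix $Y$, and let $B$ be the symmetric matrix of one scalar component of $A_Y$ on $\br^n\times\br^n$. If $r>2$, we have obtained $\langle BZ,\Phi'(Z)\rangle=0$ for all $Z$. For an eigenvector $Z$ of $B$ with eigenvalue $\lambda$, this reads $\lambda r\Phi(Z)=0$. Thus $B=0$.

If $r=2$, write $\Phi'(Z)=HZ$ with $H$ positive definite. Then
\[
\nu^{-1}(BH+HB)+\tau HBH=0.
\]
In an eigenbasis of $H$, the left-hand side multiplies each entry of $B$ by a positive number. Again $B=0$. Together with \eqref{eq:gauge}, this proves $A=0$.
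\end{proof}

We call a pair $(Z,\sigma)$ a \emph{control}. The rescaled step $\tau=t\eps^{r-2}$ in Lemma \ref{lem:step} equals $t$ for $r=2$ and tends to zero for $r>2$. Accordingly, we use two kinds of loops.
\begin{itemize}
\item Let $r=2$, and let $\tau_1,\tau_2,\tau_3\in[t_{\min},t_{\max}]$ be given. A \emph{loop} consists of three controls $(Z_i,\sigma_i)$ such that $Y_0=Y_3=0$, where $Y_i=Y_{i-1}-\tau_i\Phi'(Z_i)$. Its \emph{drift} is $D:=-\sum_i\tau_iQ_{\tau_i}(Y_{i-1},Z_i,\sigma_i)$.
\item Let $r>2$. A \emph{loop} is a piecewise constant control on an interval $[0,T]$ such that $Y(0)=Y(T)=0$, where $Y'=-\Phi'(Z)$. Its \emph{drift} is $D:=-\int_0^TQ_0(Y,Z,\sigma)\,du$.
\end{itemize}

\begin{lem}\label{lem:loop}
There is a loop with $D\ne0$. For $r=2$, its controls can be bounded above, and $|D|$ bounded away from zero, uniformly in $\tau_1,\tau_2,\tau_3$.
\end{lem}
\begin{proof}
Case 1: $r=2$. Take $\sigma_1=\sigma_3=0$. The loops are then parametrized linearly by $(Y_1,Y_2,\sigma_2)$, and $D$ is a homogeneous polynomial of degree $m$ in these parameters. The first summand of $D$ depends only on $Y_1$, and the third only on $Y_2$. If $D\equiv0$, there are thus homogeneous polynomial maps $\phi,\psi$ of degree $m$ with
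\[
\tau_2Q_{\tau_2}(Y,Z,\sigma)=\phi(Y)-\psi(Y-\tau_2HZ).
\]
Setting $Z=0$ gives $\psi=\phi$. By \eqref{eq:lowest}, the terms linear in $Z$ at $\sigma=0$ give $\partial_w\phi(Y)=-A_Y(Y,w)/(\nu+1)$ for all $w$. For $w=Y$, \eqref{eq:A} yields $m\phi(Y)=0$. Hence $Q_{\tau_2}\equiv0$, contrary to Lemma \ref{lem:nonzero}.

The maximum of $|D|$ over the unit ball of parameters is therefore a positive continuous function of $(\tau_1,\tau_2,\tau_3)$. Compactness gives the uniform bounds.

Case 2: $r>2$. Suppose that every loop has zero drift. Since $\Phi'$ is onto, any point of $\br^n$ can be steered to any other. Hence the integral of $Q_0$ along a controlled path from $0$ to $Y$ depends only on $Y$; call it $\phi(Y)$.

Choose $Z$ with $\Phi'(Z)=-Y$. For $\lambda>0$, the control $(\lambda Z,0)$ traverses the segment from $0$ to $Y$ in time $\lambda^{1-r}$. Along it, $Q_0=\cO(\lambda^r)$ by \eqref{eq:lowest} and \eqref{eq:A}. Letting $\lambda\downarrow0$ gives $\phi(Y)=0$. So $Q_0$ has zero integral along every controlled path. This forces $Q_0\equiv0$, contrary to Lemma \ref{lem:nonzero}.
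\end{proof}

\subsection{Construction of drifting runs}

We now realize the loops as pieces of runs that begin and end exactly on $S$.

\begin{lem}\label{lem:excursion}
There are $\delta,\eps_0,c_0>0$ and $C_0\ge1$, and for each $k$ one of the $2l$ signed coordinate functions $\ell_k$ on $\br^l$, with the following property. Let $0<\eps\le\eps_0$ and $x_k=(s_k,0)$ with $|s_k|<\delta$. Then suitable points $\hat x_i$ with $\dist(x_i,\hat x_i)\le C_0\eps$ lead, in at most $C_0\eps^{2-r}$ steps, to a point $(s_{k'},0)$ with
\[
\ell_k(s_{k'}-s_k)\ge c_0\eps^{\nu+2}.
\]
All the intermediate iterates lie within $C_0\eps$ of $x_k$.
\end{lem}
\begin{proof}
Take a loop from Lemma \ref{lem:loop}, using the steps $t_k,t_{k+1},t_{k+2}$ if $r=2$. Choose $\ell_k$ with $\ell_k(D)\ge|D|/\sqrt l$. Append a control $(Z_*,0)$ with $|Z_*|\le\eta\le1$, for one further step if $r=2$, and on $[T,T+1)$ if $r>2$.

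Put $\tau_i:=t_i\eps^{r-2}$, and at step $i\ge k$ query
\[
\hat x_i=(s_i+\eps\sigma_i,\eps Z_i).
\]
If $r=2$, the pair $(Z_i,\sigma_i)$ runs through the four controls. If $r>2$, it is the value of the control at time $\tau_k+\dots+\tau_{i-1}$, and we stop when this time reaches $T+1$. In both cases there are $\cO(\eps^{2-r})$ steps, the sum of the $\tau_i$ is bounded, and the final index $k'$ does not depend on $Z_*$.

Let $Y_i:=y_i/\eps$. As long as $Y_i$ stays in a fixed ball and $|s_i|\le\delta+\eps$, Lemma \ref{lem:step} and $t_i\ge t_{\min}$ give
\begin{align*}
Y_{i+1}&=Y_i-\tau_i\big(\Phi'(Z_i)+\cO(\delta+\eps)\big),\\
s_{i+1}&=s_i-\eps^{\nu+2}\tau_i\big(Q_{\tau_i}(Y_i,Z_i,\sigma_i)+\cO(\delta+\eps)\big).
\end{align*}
Take a ball whose radius exceeds a uniform bound for $1+\sum_i\tau_i|\Phi'(Z_i)|$. For small $\delta$ and $\eps$, both conditions then persist by induction. This proves the two distance bounds in the statement.

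Now sum the recursions. For $r>2$ we have $\tau_i=\cO(\eps)$, and the sums are Riemann sums of piecewise Lipschitz functions. Moreover, $Q_\tau(Y,Z_*,0)=\cO(\eta)$ by \eqref{eq:lowest}. We obtain
\begin{align*}
Y_{k'}&=-\tau_*\Phi'(Z_*)+\cO(\delta+\eps),\\
s_{k'}-s_k&=\eps^{\nu+2}\big(D+\cO(\eta+\delta+\eps)\big),
\end{align*}
where $\tau_*=t_{k+3}$ for $r=2$ and $\tau_*=1$ for $r>2$. The implied constants do not depend on $k$ or $\eta$.

Choose first $\eta$, and then $\delta$ and $\eps_0$, sufficiently small. The second formula gives the required displacement for every $|Z_*|\le\eta$. Since $\langle\Phi'(Z_*),Z_*\rangle=r\Phi(Z_*)$, the first gives $\langle Y_{k'},Z_*\rangle<0$ on the sphere $|Z_*|=\eta$. The map $Z_*\mapsto Y_{k'}$ is continuous, so Brouwer's theorem provides a $Z_*$ in the ball with $Y_{k'}=0$.
\end{proof}

\begin{thm}\label{thm:necessity}
Let $S$ be minimizing, with $m=m(S)<\infty$.
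\begin{description}
\item[(1)] For each $p\in S^\circ$ there are $c,C>0$ such that, for every large $k_0$, some run with $x_{k_0}=p$ satisfies
\[
\sup_{k\ge k_0}\dist(x_k,p)\ge\min\Big\{c,\ c\sum_{k\ge k_0}\Delta_k^m-C\Delta_{k_0}^2\Big\}.
\]
\item[(2)] All points of $S$ are stable if and only if $\sum_k\Delta_k^m<\infty$.
\item[(3)] If $S$ is compact, $S^\circ=S$ and $\sum_k\Delta_k^m=\infty$, then some run approaches $S$ and does not converge.
\end{description}
\end{thm}
\begin{proof}
(1) Let $\Delta_{k_0}\le C_0\min\{\eps_0,1\}$. For each $\eps\in\{2^{-i}:i\ge0\}$, the indices $k\ge k_0$ with $C_0\eps\le\Delta_k<2C_0\eps$ form a finite interval. Cut it into blocks of length $\lceil C_0\eps^{2-r}\rceil$ and one shorter remainder. Give each block the weight $\eps^{\nu+2}$ and the label $\ell_k$, where $k$ is its first index.

The sum of $\Delta_k^m$ over a block or a remainder is at most $C\eps^{\nu+2}$. The remainders together thus contribute at most $C\Delta_{k_0}^2$. Since there are $2l$ labels, the blocks carrying some label $\ell$ have total weight at least
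\[
c\sum_{k\ge k_0}\Delta_k^m-C\Delta_{k_0}^2.
\]
Start at $p$ and apply Lemma \ref{lem:excursion} on each of these blocks, as long as $|s|<\delta$ at the start of the block. The queries are admissible because $C_0\eps\le\Delta_k$ on the block. At all other indices the iterate is on $S$, and the choice $\hat x_k=x_k$ leaves it unchanged. Each block used increases $\ell(s)$ by at least $c_0$ times its weight. Either $|s|$ reaches $\delta$, or all these blocks are used. This proves (1).

(2) Combine (1) with Theorem \ref{thm:local}.

(3) In each chart, the construction leads in finitely many steps from any point of $S$ with $|s|<\delta/2$, at any large index, to a point of $S$ with $|s|\ge\delta$. Finitely many sets $\{|s|<\delta/2\}$ cover $S$. Hence there is $\delta'>0$ such that every point of $S$, at any large index, can be led to a point of $S$ at distance at least $\delta'$ from it. Concatenate infinitely many such pieces. The resulting run satisfies $d_k\le\Delta_k$ and is not a Cauchy sequence.
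\end{proof}

Part (1) also shows that the tail sum in \eqref{eq:cauchy}, with $j=m$, cannot be reduced by more than a constant factor when it is the dominant term.

\medskip
\noindent\textbf{Example 2.} (The role of $S^\circ$) Near the origin of $\br^2$, let $f=\frac12(1+s^2)y^2$. Then $m=2$ and $S^\circ=S\setminus\{0\}$. With $\lambda_k=t_k\hat y_k^2\in[0,1]$, we have
\[
s_{k+1}=(1-\lambda_k)s_k-\lambda_k(\hat s_k-s_k).
\]
So $\max\{|s_k|,\Delta_k\}$ is nonincreasing. By Lemma \ref{lem:envelope}, the origin is stable for all vanishing radii. Along nearby runs, $|s_k|$ converges and the steps tend to zero, so these runs converge. Thus stability can survive outside $S^\circ$, and the instability of the other points need not prevent convergence.

\medskip
\noindent\textbf{Example 3.} (A nonsmooth term) In \eqref{eq:problem}, take $\M=\br^2$, $f=\frac12\sin s\sin y$ and $h=|y|$. The minimizers form the $s$-axis. At $(s_k,0)$, query $(s_k,\pm\Delta_k)$. The proximal gradient step leaves $y=0$ and gives
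\[
s_{k+1}=s_k\mp\tfrac12t_k\cos s_k\sin\Delta_k.
\]
If $\sum_k\Delta_k=\infty$, the signs can be chosen so that $s_k$ crosses $[-1,1]$ infinitely often. Summable radii are therefore necessary here.

\section{Curvature and the drift order}

\subsection{Curvature bounds and splitting}

\begin{thm}\label{thm:geometry}
Let $S$ be a critical manifold of order $r$ and positive dimension.
\begin{description}
\item[(1)] We have $m\ge r+1$ if and only if the tensor $\nabla^rf$ is parallel along $S$. In that case $S$ is totally geodesic.
\item[(2)] If $m\ge r+2$, then at each $p\in S$ all the operators $\mathcal R(u,v)$, $u,v\in T_p\M$, preserve $T_pS$. In particular, every plane spanned by a tangent and a normal vector has zero sectional curvature.
\item[(3)] If the sectional curvature of $\M$ is positive, or negative, or if $\M$ is an irreducible symmetric space, then $m\in\{r,r+1\}$.
\end{description}
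\end{thm}
\begin{proof}
(1) On $S$, the tensors $\nabla^if$ vanish for $1\le i\le r-1$. The Ricci identity then shows that $\nabla^{r+1}f$ is symmetric there. For $\zeta\in T_pS$ it follows that
\[
\langle\nabla^rV(v_1,\dots,v_r),\zeta\rangle=(\nabla_\zeta\nabla^rf)(v_1,\dots,v_r),
\]
which proves the equivalence. Under $(\mathrm N_{r+1})$ we have $\Gamma^s(\sigma,w)=0$ on $S$ for $\sigma\in\br^l$ and $w\in\br^n$. Thus all shape operators of $S$ vanish.

(2) Under $(\mathrm N_{r+2})$, the symbols $\Gamma^s(\cdot,w)$, $w\in\br^n$, vanish on $S$ together with their first derivatives. Each term in the coordinate formula for $(\mathcal R(u,v)w)^s$ contains one of these quantities. Hence $\mathcal R(u,v)$ preserves the normal space. Being skew-symmetric, it also preserves $T_pS$.

(3) The first two cases follow from the last sentence of (2). On an irreducible symmetric space, the operators $\mathcal R(u,v)$ span the holonomy algebra, which acts irreducibly \cite{KN}. So they cannot all preserve $T_pS$.
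\end{proof}

We can now characterize the analytic problems that tolerate arbitrarily slowly vanishing radii.

\begin{thm}\label{thm:splitting}
Let $\M$, $f$ and $S$ be real analytic, with $S$ minimizing. The following statements are equivalent.
\begin{description}
\item[(1)] All points of $S$ are stable for every sequence $\Delta_k\downarrow0$.
\item[(2)] $m(S)=\infty$.
\item[(3)] Each point of $S$ has a neighborhood isometric to a Riemannian product $S'\times N$, in which $S$ corresponds to $S'\times\{\mathrm{point}\}$ and $f$ depends only on the second factor.
\end{description}
\end{thm}
\begin{proof}
If $m<\infty$, Theorem \ref{thm:necessity} with $\Delta_k=(k+1)^{-1/m}$ contradicts (1). Thus (1) implies (2).

Assume (2), and use an analytic Fermi chart. Since $(\mathrm N_j)$ holds for all $j$, both $V^s$ and $\Gamma^s(\cdot,w)$, $w\in\br^n$, vanish identically near $S$. Hence the distribution tangent to the fibers of $\pi$ is parallel and contains $V$. The local de Rham theorem \cite[Chapter IV]{KN} states that a parallel distribution and its orthogonal complement are tangent to the factors of a local Riemannian product. Here $S$ is an integral manifold of the orthogonal complement, on which $df$ vanishes. This gives (3).

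Under (3), parallel transport and the exponential map act on the two factors separately. So $\pi(x_k)$ stays constant, while $d_k\le C\rho_k$ by Lemma \ref{lem:envelope}(3). This gives (1).
\end{proof}

\subsection{The eigenspace problem}

Let $\M$ be the Grassmannian of orthogonal projectors of rank $b$ in $\br^N$, $1\le b<N$, with its standard metric. Let $B$ be a symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_N$, not all equal. Minimizing $f(X)=\operatorname{tr}(BX)$ computes an invariant subspace for the $b$ smallest eigenvalues \cite{Absil}.

\begin{coro}
If $\sum_k\Delta_k^3<\infty$, every run for this problem converges to a stationary point. If $\lambda_b=\lambda_{b+1}$ and $\sum_k\Delta_k^3=\infty$, some run does not converge.
\end{coro}
\begin{proof}
The stationary points are the projectors $X$ that commute with $B$. Take a joint orthonormal eigenbasis $\{e_i\}$. The infinitesimal rotations $\xi_{ij}$ of $e_i\in\operatorname{range}X$ towards $e_j\in\ker X$ form an orthogonal basis of $T_X\M$. They are eigenvectors of the Hessian, with eigenvalues proportional to $\lambda_j-\lambda_i$.

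The kernel of the Hessian is thus the tangent space of the orbit of $X$ under the group $G$ of orthogonal matrices commuting with $B$. The stationary set consists of finitely many such orbits. Hence its components are critical manifolds of order $2$.

Conjugation by $2X-I\in G$ is an isometry that preserves $f$, fixes $X$ and acts as $-\mathrm{id}$ on $T_X\M$. Consequently $\nabla^3f(X)=0$. Every component therefore has drift order at least $3$, and Theorem \ref{thm:global} proves the first assertion.

Suppose that $\lambda_b=\lambda_{b+1}$. The minimizers form a single orbit $S$, which is a Grassmannian of positive dimension. Take $X\in S$ with range $\operatorname{span}\{e_1,\dots,e_b\}$. Then $\xi_{b,b+1}$ is tangent to $S$. Since $\lambda_1<\lambda_N$, at least one of $\xi_{b,N}$ and $\xi_{1,b+1}$ is normal to $S$. Together with $\xi_{b,b+1}$, it spans the tangent plane of a totally geodesic real projective plane, whose curvature is positive. By Theorem \ref{thm:geometry}(2), $m(S)=3$. As $G$ acts transitively on $S$, we have $S^\circ=S$. Theorem \ref{thm:necessity}(3) completes the proof.
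\end{proof}

\section{Conclusion}

Near a minimizing critical manifold, the tolerance of the Riemannian gradient method to gradients evaluated at nearby points is decided by one integer, the drift order. It is never less than $1/(1-\theta)$, where $\theta=1-1/r$ is the KL exponent. For nonisolated minimizers in positive or negative curvature, it exceeds this value by at most one. For analytic data, it is infinite only for Riemannian products.

Our arguments do not give the exact tolerance when the stationary set is singular, or when $f$ grows at different rates in different normal directions. It also remains to determine which nonsmooth terms $h$ allow radii that are not summable.

\end{document}
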